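Claude

*Autonomous unpublished manuscript*

UDC 517.977:519.6

MATHEMATICS

# ON THE REGULARIZATION OF DIFFERENCE APPROXIMATIONS WITH PHASE CONSTRAINTS OF ODD AND EVEN ORDER

**Abstract.** A control-affine problem is approximated by a Runge–Kutta scheme of order $r$ with step $h$, piecewise constant controls, and phase constraints imposed at the nodes. The functional, with Tikhonov parameter $\chi\ge0$, is minimized to accuracy $\eta$. We consider normal problems whose optimal controls are, at almost every time, either bang-bang or held by one constraint of order $m$ with positive multiplier density. The dynamics are subject to a cascade condition, which is automatic for $m=1$ and for linear problems. The discrete controls converge in $L^2$ for all such problems if and only if $\eta+h^r=o(\chi+h^m)$ when $m$ is odd, and if and only if $\eta+h^r+h^{m+1}=o(\chi)$ when $m$ is even. Imposing the constraints at the midpoints brings the even orders under the first condition. For $m=2$ a local convergence theorem is proved without the cascade condition. Its threshold $\chi=-Kh^2/12$, where $K$ is the Kelley coefficient, is sharp; for $K<0$ it requires a lower bound on the multiplier.

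This note asks how much regularization a difference approximation needs for its controls, as well as its optimal values, to converge. B. M. Budak and E. M. Berkovich ([1]) characterized the convergence of the values. For the minimizing elements they used the method of A. N. Tikhonov ([2]) and obtained sufficient conditions, which require the whole approximation error to be small in comparison with the regularization parameter. Here necessary and sufficient conditions are found for a class of control problems with phase constraints of arbitrary order. In this class a sufficiently accurate scheme with constraints at the nodes needs no regularization if the order is odd. If the order is even, no accuracy of the scheme can replace regularization.

Convergence of discrete controls is known for first-order phase constraints when the problem is coercive in the control ([3,4]). Control-affine problems lack this coercivity. For them there are estimates for bang-bang ([5]) and bang-singular-bang ([6]) solutions without phase constraints. Convergence of states and costates under sampling is proved in ([7]), where phase constraints are left open. The irregular behavior of discretized constraints of higher order is discussed in ([8]). The parity effect comes from the root $-1$ of the Euler–Frobenius polynomials, which is classical in spline interpolation ([9]) and in sampled systems ([10]). What has to be shown is that this root governs the minimizers, whose active sets are unknown. Our localization argument is modelled on energy methods for free boundaries ([11]).

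The original problem is to minimize $I=\varphi(x(T))$ subject to

$$\dot x=F(x,u)=f_0(x)+G(x)u,\quad u(t)\in U,\quad q_i(x(t))\ge0,\quad x(0)\in X_0,\quad x(T)\in X_1. \tag{1}$$

The data are $C^\infty$, and there are finitely many $q_i$. The set $U$ is a convex polytope, $X_0$ is compact and convex, and $X_1$ is closed and convex. Time and running costs are included among the coordinates. We assume that admissible pairs exist, and that all trajectories from $X_0$ with controls in $U$ are defined and uniformly bounded on $[0,T]$. Denote the optimal value by $I^*$ and the set of optimal controls by $\Delta^*$.

Put $h=T/n$ and $t_k=kh$. *Step functions* are constant on the cells $[t_k,t_{k+1})$, and $P$ denotes averaging over cells. Fix $\theta\in[0,1)$, and call the points $\tau_k=t_k+\theta h$ of $[0,T]$ *check points*. Let $\Phi_h(x,u)$ be one step, with $u$ held constant, of a fixed Runge–Kutta method of order exactly $r\ge1$. Let $\alpha_n,\chi_n,\eta_n$ be nonnegative and tend to zero. The difference problem is to minimize $I_n=\varphi(x^n)$ over $x^0\in X_0$ and step controls with values $u^k\in U$, subject to

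$$x^{k+1}=\Phi_h(x^k,u^k),\qquad q_i(\hat x^k)\ge-\alpha_n,\qquad \operatorname{dist}(x^n,X_1)\le\alpha_n .$$

Here $\hat x^k=\Phi_{\theta h}(x^k,u^k)$, so that $\hat x^k=x^k$ when $\theta=0$. The discrete states differ from the exact ones by $O(h^r)$, uniformly over step controls.

As in ([1]), the difference problems approximate (1) *with respect to the functional* if they are feasible for large $n$ and their minima tend to $I^*$. By weak compactness the lower limit of the minima is never below $I^*$. Thus approximation holds, for example, if $\alpha_n/h\to\infty$, since replacing $u$ by $Pu$ moves a trajectory by $O(h)$. An *$\eta_n$-minimizer* is a feasible element at which $I_n+\frac12\chi_n\|u\|_{L^2}^2$ exceeds its minimum by at most $\eta_n$.

**Definition 1.** The sequences $\chi_n,\eta_n$ are *coordinated* for a class of problems if the following is true. For every problem of the class, and every $\alpha_n$ giving approximation with respect to the functional, the controls $v_n$ of any $\eta_n$-minimizers satisfy $\operatorname{dist}_{L^2}(v_n,\Delta^*)\to0$.

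An *extremal* is an admissible pair $(x,u)$ together with multipliers, not all zero: a number $\lambda\ge0$, a normal $\bar p$ to $X_1$ at $x(T)$, and measures $\mu^i\ge0$ supported where $q_i(x(t))=0$. The costate is defined by

$$p(t)=\lambda\nabla\varphi(x(T))+\bar p+\int_t^TF_x^{\top}p\,ds-\sum_i\int_{(t,T]}\nabla q_i\,d\mu^i. \tag{2}$$

It is required that $-p(0-)$ be normal to $X_0$ at $x(0)$, and that $u(t)$ minimize $w\mapsto G(x(t))^{\top}p(t)\cdot w$ on $U$ almost everywhere. The problem is *normal* if $\lambda>0$ for every extremal whose pair is optimal. We then take $\lambda=1$.

**Definition 2.** A time $t\in(0,T)$ is a *boundary time of order $m$* of an extremal if A.1–A.3 hold.

**A.1.** Exactly one constraint $q=q_i$ vanishes at $x(t)$, and its measure $\mu=\mu^i$ has a finite positive derivative $\mu'(t)$.

**A.2.** The set of minimizers of $G^{\top}p\cdot w$ at time $t$ is an edge $\Gamma$ of $U$, and $u(t)$ is not an endpoint of $\Gamma$.

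We identify $\Gamma$ with an interval by $u\mapsto e\cdot u$, where $e$ is a unit vector along it. For $u\in\Gamma$ we write $F=f+ug$.

**A.3.** Near $x(t)$ there are coordinates $(y_0,\dots,y_{m-1},\zeta)$, with $y_0=q$, in which the system for $u\in\Gamma$ reads

$$\dot y_j=y_{j+1}\ \ (j<m-1),\qquad \dot y_{m-1}=\gamma(x)\,(u-\bar u(x)),\qquad \dot\zeta=b(y,\zeta),\qquad\gamma\ne0. \tag{3}$$

This is the standard normal form of a constraint of order $m$ ([12], §4.1), and $\bar u$ is the feedback that keeps the trajectory on the boundary. The cascade condition is the following.

**A.4.** The coordinates can be chosen so that $b$ depends only on $y_0$ and $\zeta$.

Let $\mathcal K_m$ be the class of normal problems with this property: for every extremal whose pair is optimal, at almost every $t$ either $u(t)$ is a vertex of $U$, or $t$ is a boundary time of order $m$ satisfying A.4. Nothing is assumed about the number of arcs or about their junctions.

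**Remark 1.** Condition A.4 is vacuous for $m=1$. It also holds when the system, the running cost and the constraint are linear in the state and control: for $j=m-1,\dots,1$, a term $b_j(t)y_j$ of $b$ is removed by passing to $\zeta-b_j(t)y_{j-1}$. It holds, further, for any nonlinear plant driven by the constrained output of an actuator of order $m$.

Let $M$ be the cardinal B-spline of degree $m$, supported on $[0,m+1]$, and let $E_m$ be the Euler polynomial. We use the following classical facts ([9,13]). The polynomial

$$\Pi(z)=\sum_{i=0}^mM(i+1-\theta)z^i$$

has only simple negative roots, and $m!\,\Pi(-1)=(-2)^mE_m(\theta)$. The only zero of $E_m$ in $[0,1)$ is $0$ for even $m$ and $1/2$ for odd $m$. We call $(m,\theta)$ *resonant* if $E_m(\theta)=0$, and put

$$\omega_n=\chi_n\ \text{ in the resonant case},\qquad \omega_n=\chi_n+h^m\ \text{ otherwise}.$$

**Theorem 1.** (a) *Let $(m,\theta)$ be nonresonant, for instance $m$ odd and $\theta=0$, or $m$ even and $\theta=1/2$. Then $\chi_n,\eta_n$ are coordinated for $\mathcal K_m$ if and only if*

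$$\eta_n+h^r=o(\chi_n+h^m).$$

(b) *Let $m$ be even and $\theta=0$. Then $\chi_n,\eta_n$ are coordinated for $\mathcal K_m$ if and only if*

$$\eta_n+h^r+h^{m+1}=o(\chi_n).$$

Sufficiency will follow from a local estimate. It uses only stationarity and imposes no condition on the remaining arcs of the extremal.

**Definition 3.** Quadruples $(x_n,p_n,u_n,\mu_n)$, with $u_n$ a step control and $p_n$ right-continuous, are *approximate extremals with residuals* $\varepsilon_n\to0$ if:

1. $\dot x_n=F(x_n,u_n)+O(\varepsilon_n)$ and $dp_n=(-F_x^{\top}p_n+O(\varepsilon_n))\,dt+\sum_i\nabla q_i(x_n)\,d\mu_n^i$;
2. $q_i(x_n(\tau_k))\ge-\alpha_n$, and $\mu_n^i\ge0$ is carried by the check points at which equality holds;
3. $u_n(t)$ minimizes over $U$ the scalar product with a step function of the form $P(G(x_n)^{\top}p_n)+\chi_nu_n+O(\varepsilon_n)$.

They *converge* to an extremal if $x_n\to x$ uniformly, $p_n\to p$ boundedly almost everywhere, and $u_n\to u$, $\mu_n\to\mu$ weakly.

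Put $\ell_n=(h^m+\chi_n+\varepsilon_n)^{1/m}$. Below, $c$ and $C$ denote positive constants independent of $n$.

**Theorem 2.** *Let approximate extremals converge to an extremal. Then almost every boundary time of order $m$ satisfying A.4 has a neighborhood $J$ on which, for large $n$, $u_n\in\Gamma$ and*

$$\omega_n\int_J|u_n-\bar u(x_n)|^2dt\le C(\ell_n^{m+1}+\varepsilon_n). \tag{4}$$

*If $(m,\theta)$ is nonresonant, $\chi_n=0$ and $\varepsilon_n=O(h^{m+1})$, then also $\int_J|u_n-\bar u(x_n)|\,dt\le Ch$.*

For second-order constraints A.4 can be dropped. The Kelley coefficient $K=-p\cdot[g,[f,g]]$ then enters.

**Theorem 3.** *Let $\theta=0$, and let approximate extremals converge to an extremal. Then (4) holds, with $m=2$ and with $\chi_n+h^2$ in place of $\omega_n$, near almost every boundary time $t$ of order 2 at which*

$$\varliminf_{n\to\infty}\frac{\chi_n}{h^2}+\frac{K(t)}{12}>0,\qquad \mu'(t)>\min\{K(t),0\}\,\frac{w-u(t)}{\gamma(x(t))}\quad\text{for all }w\in\Gamma. \tag{5}$$

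We prove Theorems 2 and 3 together. The costate is continuous at a boundary time. Hence, near such a time, only $q$ can be active, the control lies in $\Gamma$, and $x$ stays in one chart (3). Countably many such neighborhoods cover the times in question, so it suffices to treat the set $E$ of boundary times in one of them.

Let $(\pi_0,\dots,\pi_{m-1},\psi)$ be the costate in the chart, and put $\nu=\psi\cdot b_{y_0}$. In Theorem 2 put $A=0$. In Theorem 3 first replace $\zeta$ by first integrals of the field $\partial_{y_0}+b_{y_1}(y_0,0,\zeta)\,\partial_\zeta$. Then $b_{y_1}=0$ for $y_1=0$, so $\psi\cdot b_{y_1}=Ay_1$ with $A$ smooth in $(x,\psi)$. Computing the bracket gives $K=A\gamma^2$ wherever $\pi=0$ and $y_1=0$. In both cases (2) yields

$$\dot\pi_j=-\pi_{j-1}-Ay_1+O(|\pi_{m-1}|)\ \ (1\le j<m),\qquad d\pi_0=d\mu-(\nu+O(|\pi_{m-1}|))\,dt. \tag{6}$$

On $E$ we have $y_0=\pi_{m-1}=0$. A function of bounded variation has zero derivative almost everywhere on its zero set. Apply this successively in (3) and (6). At almost every $t_0\in E$, all $y_j$ and $\pi_j$ vanish, $y_{m-1}$ and $\pi_0$ have zero derivative, $u(t_0)=\bar u(x(t_0))$, and $\nu(t_0)=\mu'(t_0)>0$. Fix such a $t_0$. Then, on $|t-t_0|\le R$ with $R\to0$,

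$$\sup|y_j|=o(R^{m-j}),\qquad \sup|\pi_j|=o(R^{j+1}). \tag{7}$$

The first relation follows by integrating (3). Integrating (6) gives $\sup|\pi_j|\le o(R^{j+1})+CR\sup|\pi_{m-1}|$, and the case $j=m-1$ disposes of the last term.

The oscillation of $(x_n,p_n)$ on a short closed interval $J$ about $t_0$ is $O(|J|+\mu_n(J))$, and $t_0$ is not an atom of $\mu$. So for short $J$ and large $n$, the pair $(x_n,p_n)$ is as close on $J$ to $(x(t_0),p(t_0))$ as we wish. We choose $J$ so that, along the approximate extremals:

- only $q$ can be active, and $u_n\in\Gamma$;
- $\nu\ge c$, and $\bar u(x_n)$ is at distance at least $c$ from the ends of $\Gamma$.

In Theorem 3 we also choose a constant $A_0<A(t_0)$. It is taken close to $A(t_0)$ if $K(t_0)\le0$, and small and positive otherwise. By (5), after shortening $J$,

$$A\ge A_0,\qquad \nu-A_0\gamma\,(u_n-\bar u)\ge c,\qquad \chi_n+\tfrac1{12}A_0\gamma^2h^2\ge c(\chi_n+h^2). \tag{8}$$

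From now on all quantities refer to the $n$-th approximate extremal, and the index $n$ is omitted. We write $y_0$ for $q(x_n)+\alpha_n$, so that $y_0(\tau_k)\ge0$ and $y_0\,d\mu=0$. Put

$$v=u-\bar u(x),\qquad y_m=\gamma v,\qquad \sigma=\gamma\pi_{m-1},\qquad N(t)=\max_{0\le j<m}\{\ell,\ |y_j|^{1/(m-j)},\ |\pi_j|^{1/(j+1)}\}.$$

The functions $N$ and $v$ are uniformly bounded. Since only $\pi_0$ jumps, $\gamma$, $\bar u$ and $\nu$ are uniformly Lipschitz in $t$. We have

$$\begin{gathered}\dot y_j=y_{j+1}+O(N^m),\qquad \dot\pi_j=-\pi_{j-1}-Ay_1+O(N^m)\ \ (j\ge1),\\ d\pi_0=d\mu-(\nu+O(N^m))\,dt.\end{gathered} \tag{9}$$

Moreover, $u$ minimizes $Sw$ over $w\in\Gamma$, where $S=P\sigma+\chi u+O(\varepsilon)$ is a step function. For a *grid interval* $Q=(s_1,s_2]$, whose ends are nodes in $J$, put

$$D(Q)=h\sum_{\tau_k\in Q}y_0(\tau_k)+\int_Q|S|\,dt .$$

Let $\beta_j(t)=h^jB_j(\{t/h-\theta\})/j!$, where $B_j$ is the Bernoulli polynomial and the braces denote the fractional part. Each $\beta_j$ has zero mean on every cell, $\beta_{j+1}'=\beta_j$, and $d\beta_1=dt-h\sum\delta_{\tau_k}$. Integration by parts gives the Euler–Maclaurin formula

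$$\int_Q\phi\,dt-h\sum_{\tau_k\in Q}\phi(\tau_k)=\Big[\sum_{j=0}^{m-1}(-1)^{j}\beta_{j+1}\phi^{(j)}\Big]_{s_1}^{s_2}+(-1)^m\int_Q\beta_m\phi^{(m)}dt. \tag{10}$$

**Lemma 1.** *Let $\tilde\chi=\chi$ in Theorem 2 and $\tilde\chi=\chi+h^2$ in Theorem 3. For every grid interval,*

$$D(Q)+\tilde\chi\int_Qv^2dt\le C\mathcal R,\qquad \mathcal R=N(s_1)^{m+1}+N(s_2)^{m+1}+|Q|\big(\sup_QN^{m+1}+\varepsilon\big).$$

**Proof.** Differentiate $\sum_{j<m}\pi_jy_j$, using (9) and $y_0\,d\mu=0$. The sum telescopes, and we obtain

$$\int_Q(\nu y_0+Ay_1^2-\sigma v)\,dt=O(\mathcal R). \tag{11}$$

Since $\gamma v=\dot y_{m-1}+O(N^m)$, integration by parts also gives

$$\ell^m\int_Q\phi v\,dt=O(\mathcal R)\quad\text{for bounded, uniformly Lipschitz }\phi. \tag{12}$$

Comparison of $u$ with $P\bar u\pm c\in\Gamma$ shows that $S\,Pv\le-c|S|$. Also $v-Pv=O(h)$. Therefore

$$-\int_Q\sigma v=-\int_QP\sigma\,Pv+O(\mathcal R)\ge\int_Q(c|S|+\chi v^2+\chi\bar uv)-C\mathcal R. \tag{13}$$

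The term $\chi\bar uv$ contributes $O(\mathcal R)$ by (12).

In Theorem 2, carry out the integrations by parts of (10) with $\nu y_j$ in place of $\phi^{(j)}$. Since $(\nu y_j)'=\nu y_{j+1}+O(N^{m-j})$ and $\beta_{j+1}=O(h^{j+1})$, the errors and boundary terms are $O(\mathcal R)$. So is $\int_Q\beta_m\nu y_m$, because $\nu y_m$ is constant up to $O(h)$ on each cell. Thus

$$\int_Q\nu y_0\,dt\ge ch\sum_{\tau_k\in Q} y_0(\tau_k)-C\mathcal R,$$

and (11), (13) give the assertion.

In Theorem 3 we have $y_1^2=(y_0y_1)'-y_0\gamma v+O(N^3)$, whence

$$\int_Q(\nu y_0+Ay_1^2)\,dt\ge\int_Q(\nu-A_0\gamma v)\,y_0\,dt-C\mathcal R .$$

On a cell, the factor $\nu-A_0\gamma v\ge c$ is constant up to $O(h)$, and

$$Py_0=\tfrac12\big(y_0(t_k)+y_0(t_{k+1})\big)-\tfrac1{12}h^2\gamma v+O(\sup\nolimits_QN^3).$$

Hence the right-hand side of the preceding inequality is at least

$$ch\sum_{t_k\in Q}y_0(t_k)+\frac{h^2}{12}\int_Q(A_0\gamma^2v^2-\nu\gamma v)\,dt-C\mathcal R .$$

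Remove $\nu\gamma v$ by (12), and combine this with (8), (11) and (13). ∎

**Lemma 2.** *Let $L\in[\ell,1]$ be a multiple of $h$, and let $Q$ be a grid interval of length $3mL$. If $D(Q)\le L^{m+1}$ and $\sup_QN^m\le L^{m-1}$, then $N\le CL$ on the closed middle third of $Q$.*

**Proof.** Rescale $Q$ to $(0,3m]$, and put $Y_j=y_j/L^{m-j}$, $Z_j=\pi_j/L^{j+1}$. By (9), for $j<m$ the function $Y_j$ differs by $O(1)$ from the $j$-th derivative of one polynomial of degree less than $m$. Each interval $(i,i+1]$ contains a check point with $0\le Y_0\le1$. Interpolation at $m$ such points, taken from alternate intervals, bounds the polynomial. Hence $Y_j=O(1)$.

Now (9) gives $Z_j=(-1)^j\Theta^{(m-1-j)}+O(1)$, where $\Theta^{(m)}$ is a nonnegative measure $\tilde\mu$, the rescaled $\mu$. Since

$$|P\pi_{m-1}|\le C|P\sigma|+Ch\sup\nolimits_QN^m\le C(|S|+L^m),$$

the numbers $\int_i^{i+1}\Theta$ are bounded. Their $m$-th differences are $\int M(s-i)\,d\tilde\mu(s)$, $0\le i<2m$. These translates of $M$ sum to one on $[m,2m]$, so $\tilde\mu([m,2m])\le C$.

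Thus on $[m,2m]$ the function $\Theta$, with its first $m-1$ derivatives, differs by $O(1)$ from a polynomial of degree less than $m$. Such a polynomial is determined by its integrals over $m$ consecutive unit intervals, and is therefore bounded. Hence $Z_j=O(1)$ on $[m,2m]$. ∎

**Lemma 3.** *There are $\delta,R_0>0$ such that, if $R\le R_0$ and $N\le\delta R$ on $[t-R,t+R]\subset J$, then $N(t)\le C\ell$.*

**Proof.** We choose first $\delta$ small, and then $R_0$ small and $\Lambda$ large in terms of $\delta$. It suffices to show that, when $R\ge\Lambda\ell$, the hypothesis for $R$ implies the hypothesis for $R/2$. Repeated halving then gives $N(t)\le\delta\Lambda\ell$. In the rest of this proof the constants are independent of $\delta$.

Since $\varepsilon\le\ell^m$, Lemma 1 gives $D\le C(\delta R)^{m+1}$ on the largest grid interval in $[t-R,t+R]$. Let $L$ be a multiple of $h$ between $C_1\delta^{1+1/m}R$ and twice that number. Each of the intervals $[t-R,t-3R/4]$ and $[t+3R/4,t+R]$ contains at least $cR/L$ disjoint grid intervals of length $3mL$. On one of them

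$$D\le C\delta^{m+1}R^mL\le L^{m+1},$$

provided $C_1$ is large. The other hypotheses of Lemma 2 hold by the choice of $R_0$ and $\Lambda$. We obtain nodes $s_1\le t-3R/4$ and $s_2\ge t+3R/4$ at which $N\le CL$.

A second application of Lemma 1 gives

$$D((s_1,s_2])\le C\big(L^{m+1}+R(\delta R)^{m+1}+R\ell^m\big)\le(C_2L)^{m+1}$$

with an integer constant $C_2$. Every point of $[t-R/2,t+R/2]$ lies in the middle third of a grid interval of length $3mC_2L$ contained in $(s_1,s_2]$. At that point Lemma 2 gives $N\le C\delta^{1+1/m}R\le\delta R/2$. ∎

**Proof of Theorems 2 and 3.** By (7), fix $R\le R_0$ so that the limit extremal satisfies $|y_j|\le(\delta R/2)^{m-j}$ and $|\pi_j|\le(\delta R/2)^{j+1}$ on $[t_0-3R,t_0+3R]\subset J$.

The approximating functions other than $\pi_0$ are uniformly Lipschitz, and so converge uniformly. The function $\pi_0+Ct$ is nondecreasing, so $\pi_0$ is controlled by its values on a fine finite set of points of convergence. Thus $N\le\delta R$ on $[t_0-2R,t_0+2R]$ for large $n$.

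By Lemma 3, $N\le C\ell$ on $[t_0-R,t_0+R]$. For the largest grid interval $Q$ in this segment, Lemma 1 gives

$$D(Q)+\tilde\chi\int_Qv^2dt\le C(\ell^{m+1}+\varepsilon). \tag{14}$$

This proves Theorem 3. It also proves (4) in the resonant case, and whenever $\chi+\varepsilon\ge h^m$.

Let $(m,\theta)$ be nonresonant and $\chi+\varepsilon<h^m$, so that $\ell\le2h$. Let $w_k$ be the mean of $\gamma v$ on the $k$-th cell of $Q$, and zero for cells outside $Q$. Write $\Delta_h^m$ for the $m$-th forward difference. Its B-spline representation and (9) give

$$\sum_{i=0}^mM(i+1-\theta)\,w_{k+i}=h^{-m}\Delta_h^my_0(\tau_k)+O(h) \tag{15}$$

whenever the points involved lie in $Q$. For the boundedly many indices near the ends of $Q$, the left side is $O(1)$.

As $\Pi$ has no root on the unit circle, the Laurent coefficients of $1/\Pi$ decay geometrically. So this convolution has a bounded inverse on summable sequences, and

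$$\int_Q|v|\,dt\le C\big(h^{-m}D(Q)+h\big).$$

Since $v$ is bounded, (14) now gives both assertions of Theorem 2. ∎

We return to minimizers.

**Lemma 4.** *Let a normal problem be approximated with respect to the functional, let $v_n$ be the controls of $\eta_n$-minimizers, and let $\delta_n\to+0$. Then every subsequence has a further subsequence along which there are approximate extremals with*

$$\varepsilon_n=h^r+\delta_n,\qquad \|u_n-v_n\|_{L^1}\le\eta_n/\delta_n,$$

*converging to an extremal with an optimal pair and $\lambda=1$.*

**Proof.** Following the idea of Ekeland's principle ([14]), add $\delta_n\|u-v_n\|_{L^1}$ to the regularized functional. Minimize the sum over the compact feasible set. The resulting element is again an $\eta_n$-minimizer, and its control $u_n$ satisfies the stated bound.

The Fritz John rule ([15], Theorems 6.14 and 8.15) supplies multipliers $\lambda_n,\bar p_n,\mu_{n,k}^i$, which we normalize to have total size one. The discrete costate is then bounded and satisfies

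$$p^k=(\partial_x\Phi_h)^{\top}p^{k+1}-\sum_i\mu_{n,k}^i(\partial_x\Phi_{\theta h})^{\top}\nabla q_i(\hat x^k).$$

The value $u^k$ minimizes over $U$ the scalar product with

$$(\partial_u\Phi_h)^{\top}p^{k+1}-\sum_i\mu_{n,k}^i(\partial_u\Phi_{\theta h})^{\top}\nabla q_i(\hat x^k)+h\lambda_n\chi_nu^k+O(h\delta_n).$$

Suppose for a moment that $\Phi$ is the exact flow. Then the first formula solves the adjoint equation across the cell, with its jump at $\tau_k$. The first two terms of the second formula equal the integral of $G^{\top}p$ over the cell.

The actual $\Phi$ differs from the flow by $O(h^{r+1})$ in $C^1$ with respect to $(x,u)$. So solve the exact equations on each cell, and remove the mismatches at $t_k,\tau_k,t_{k+1}$ by piecewise linear corrections. Their slopes are $O(h^r)$. This produces the relations of Definition 3, with $\lambda_n\chi_n$ in place of $\chi_n$.

The $x_n$ are uniformly Lipschitz, and the $p_n$ have uniformly bounded variation. Pass to a subsequence along which they, the controls and the multipliers converge. Since $F$ is affine in $u$, the limit pair is admissible and (2) holds. The pair is optimal because the values converge.

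The conditions on supports and normals pass to the limit. So does the minimum condition, in integrated form, because $P(G(x_n)^{\top}p_n)$ converges strongly in $L^2$. The limit multipliers have total size one, so normality gives $\lim\lambda_n>0$. It remains to divide by $\lambda_n$. ∎

**Proof of Theorem 1. Sufficiency.** Apply Lemma 4 with $\delta_n=((\eta_n+h^r)\omega_n)^{1/2}$. In both cases $\eta_n/\delta_n\to0$ and $\ell_n^{m+1}+\varepsilon_n=o(\omega_n)$. By Theorem 2, $u_n$ converges in $L^2$ near almost every boundary time of order $m$ satisfying A.4, necessarily to its weak limit $u$.

On the set where $u$ equals a given vertex, weak convergence implies convergence in $L^1$. Indeed, there is an affine function which vanishes at the vertex and dominates the distance to it on $U$.

Countably many sets of these two kinds cover almost all of $[0,T]$, and the controls are bounded. Hence $u_n$ and $v_n$ tend to $u\in\Delta^*$ in $L^2$. The initial subsequence was arbitrary, so $\operatorname{dist}_{L^2}(v_n,\Delta^*)\to0$.

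**Necessity.** Take $T=1$, $\alpha_n=0$ and $\rho(t)=t^m(1-t)^m$. The basic problem is

$$\int_0^1\rho y\,dt\to\min,\qquad y^{(m)}=u,\quad |u|\le1,\quad y\ge0,\quad |y^{(j)}(0)|\le1\ \ (j<m). \tag{16}$$

Its only solution is $y=0$. This solution is feasible for the difference problem, so there is approximation with respect to the functional. Transversality gives $\mu([0,1])=\lambda\int\rho$, so the problem is normal. By (6), $\mu'=\rho$ almost everywhere. Thus (16) belongs to $\mathcal K_m$. The same verification applies to its two modifications below.

Apply (10) to $\rho y$, where $y$ is generated by a step control. The boundary terms vanish, and

$$\int_0^1\rho y\,dt=h\sum_k(\rho y)(\tau_k)+O(h^{m+1}). \tag{17}$$

In case (b) the remainder is $O(h^{m+2})$, because $\beta_m$ is then orthogonal to affine functions on each cell. In either case,

$$I_n\ge-C(h^{m+1}+h^r)\quad\text{for every feasible discrete element.} \tag{18}$$

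Put $m'=m+1$ in case (b) with $r>m$, and $m'=m$ otherwise. We construct step controls $w_n$ with $|w_n|\le1$ and $\int w_n^2\ge c$, and with $\int w_n^{r+1}\ge c$ if $r\le m'$. For $0<a\le1$, the control $aw_n$ will be feasible from a suitable initial state, with

$$I_n\le C(ah^{m'}+h^r). \tag{19}$$

If $m'=m$, repeat periodically the coefficients of

$$\big(1-(z+\dots+z^{k_0})/k_0\big)^m,\qquad k_0=4^{m+1}.$$

The first coefficient is 1. The others have modulus at most $2^m/k_0$, and the sum of their moduli is at most $2^m$. This gives both integral bounds. The polynomial is divisible by $(1-z)^m$, so a trajectory starting at rest returns to rest after each period. Hence $y=O(ah^m)$. Raising $y(0)$ by $C(ah^m+h^r)$ ensures feasibility and (19).

If $m'=m+1$, define the Euler splines by $\mathcal E_j=E_j/j!$ on $[0,1)$ and $\mathcal E_j(s+1)=-\mathcal E_j(s)$. Then $\mathcal E_{j+1}'=\mathcal E_j$. Take $y=ah^m\mathcal E_m(t/h)$, so that $w_n=(-1)^k$ on the $k$-th cell. This $y$ vanishes at the nodes and is reproduced exactly by the scheme, and (17) gives (19). If $r\le m'$, then $r+1=m+2$ is even and $\int w_n^{r+1}=1$.

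Suppose that the condition of the theorem fails. Along a subsequence, one of the following three cases occurs.

*Case 1: $h^r+h^{m+1}=o(\omega_n)$ and $\eta_n\ge c\omega_n$.* Here $h^{m'}=O(\omega_n)$. By (18) and (19), the regularized value of $aw_n$ exceeds the minimum by at most $(Ca+o(1))\omega_n$. For small fixed $a$ these elements are $\eta_n$-minimizers, and their controls do not tend to zero.

*Case 2: $r\le m'$ and $\chi_n\le C_0h^r$.* We use Butcher's system associated with a rooted tree ([16], §II.2). Choose a tree with $r+1$ vertices whose order condition the method violates. For each vertex $i$, adjoin to (16) a coordinate with

$$\dot\xi_i=u\prod_{j\text{ a child of }i}\xi_j,\qquad \xi_i(0)=0 .$$

Write this as $\dot\xi=uV(\xi)$. Condition A.4 is preserved, since the coordinates $\exp(-y^{(m-1)}V)(\xi)$ are constant along trajectories. For any leaf and a suitable constant $\kappa_0$, the function $\Psi=\xi_{\rm root}-\kappa_0\xi_{\rm leaf}^{r+1}$ vanishes on all trajectories with $\xi(0)=0$.

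Give $hu$ weight one, and give $\xi_i$ a weight equal to the size of the subtree at $i$. The $i$-th components of the exact and the numerical step are homogeneous polynomials of that weight, and they agree through order $r$ in $hu$. So they coincide except at the root, where they differ by $\kappa(hu)^{r+1}$ with $\kappa\ne0$. The final discrete value of $\Psi$ is therefore $\kappa h^r\int u^{r+1}$.

Add $-\Lambda\Psi/\kappa$ to the terminal cost. This leaves the original functional unchanged. By (18) and (19), exact minimizers of the regularized difference problem satisfy

$$-Ch^r-\Lambda h^r\int v_n^{r+1}\le Ch^r-c\Lambda h^r,$$

with $c,C$ independent of $\Lambda$. For large $\Lambda$ we obtain $\int v_n^2\ge\int v_n^{r+1}\ge c/2$.

*Case 3: we are in case (b), $r\ge m+2$ and $\chi_n\le C_0h^{m+1}$.* Introduce a second control $w\in[0,1]$, and replace the functional of (16) by

$$I=\Lambda\int_0^1\big[\rho\,(1+\delta w)\,y+(\tfrac12-t)\,w\big]dt .$$

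Here $\delta>0$ will depend only on $m$, and $\Lambda$ will be large. The unique solution is $y=0$, $w=\mathbf 1_{t>1/2}$. The scheme reproduces $y$ exactly, and $I_n=I+O(h^{m+2})$. The regularizing term lies between $0$ and $C_0h^{m+1}$.

Let $j_n$ be the minimum of $\int(\frac12-t)w$ over step functions with values in $[0,1]$. It is attained at $w=\mathbf 1_{t>\tau}$, where $\tau$ is a node nearest to $1/2$. Take this $w$ and $y=\pm h^m\mathcal E_m(t/h)$. Two integrations by parts give

$$I/\Lambda-j_n=\mp\delta\rho(\tau)h^{m+1}\mathcal E_{m+1}(\tau/h)+O(h^{m+2}).$$

Since $m+1$ is odd, $E_{m+1}(0)\ne0$. Choose the favorable sign and take $\Lambda$ large. Then exact minimizers of the regularized difference problem satisfy

$$I\le\Lambda j_n-h^{m+1}. \tag{20}$$

Suppose that their controls converge in $L^2$ to the optimal one. Then $u\to0$ in $L^2$. Since all limit pairs are optimal, also $y\to0$ in $C^1$.

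The nodal constraints give $y\ge-Ch^2$, so (20) gives $\int\rho|y|\le Ch^2$. As $\sup|\dot y|\to0$, this forces $y(1/2)=o(h)$, and hence $|y(t)|\le o(1)(h+|t-\frac12|)$. On every cell not centered at $1/2$, the mean of $\delta\rho y+\frac12-t$ therefore has the sign of the mean of $\frac12-t$. So, for this $y$, the best step function $w$ is $\mathbf 1_{t>\tau}$, with $\tau$ one of the nodes nearest to $1/2$.

Put $\Sigma=\sum_{1/4\le t_k\le3/4}y(t_k)\ge0$. Formula (10) on $(0,1]$ and on $(\tau,1]$ now gives

$$I/\Lambda-j_n\ge\int_0^1\rho y+\delta\int_\tau^1\rho y\ge ch\Sigma-C\delta h\sum_{j<m}h^j|y^{(j)}(\tau)|-Ch^{m+2}. \tag{21}$$

Relation (15) holds for the values $u^k$ without remainder. Moreover $\Pi(z)=(1+z)\Pi_1(z)$, where $\Pi_1$ has no root on the unit circle. Inverting $\Pi_1$, and using the geometric decay of the inverse for the distant indices, we find

$$\sum_{1/3\le t_k\le2/3}|u^k+u^{k+1}|\le Ch^{-m}\Sigma+o(1).$$

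The least $|u^k|$ in this range tends to zero, because $u\to0$ in $L^2$. Hence $|u^k|\le Ch^{-m}\Sigma+o(1)$ throughout the range. Interpolation at $m$ consecutive nodes then gives $h^j|y^{(j)}(\tau)|\le C\Sigma+o(h^m)$ for $j<m$.

The constants here and in (21) depend only on $m$. So for small $\delta$, (21) yields $I\ge\Lambda j_n-o(h^{m+1})$, contrary to (20). ∎

**Remark 2.** The proof of sufficiency is local. It therefore covers problems with boundary times of several orders, provided the condition for each order holds. The choice $\theta=1/4$ is nonresonant for every $m$. With it, $\chi_n=0$ is permissible as soon as $r>m$ and $\eta_n=o(h^m)$ for the largest order $m$ present. For odd $m$ and $\theta=1/2$, the same proof shows that the condition in (b) is sufficient; its necessity is not asserted.

**Remark 3.** Membership in $\mathcal K_m$ can sometimes be checked without finding the solution. Consider the system $y^{(m)}=a+\gamma u$, $|u|\le1$, $y\ge0$, where $a$ and $\gamma\ne0$ depend on $t,y,\dots,y^{(m-1)}$. Let the cost be $\int f^0(t,y)\,dt$ with $f^0_y>0$. If the problem is normal, (6) gives $\mu'=f^0_y>0$ almost everywhere on $\{|u|<1\}$. So it belongs to $\mathcal K_m$, however its switchings and contacts accumulate. Singular arcs off the boundary, and boundary arcs with zero multiplier density, are not covered by the theorems.

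We finish by showing that the constant $1/12$ in Theorem 3 cannot be improved. Take $m=2$, $\theta=0$, $r\ge3$, $\alpha_n=\eta_n=0$, and replace the functional of (16) by $\int_0^1(1+u/4)\,y\,dt$. The unique solution is again $y=0$.

Subtracting $y\dot y/4$ from the cost coordinate gives $b=y_0-y_1^2/4$. Thus $K=-1/2$ and $\mu'=1$, and (5) reduces to $\varliminf\chi_n/h^2>1/24$. Under this condition the discrete controls tend to zero in $L^2$, by Theorem 3 and Lemma 4.

The scheme integrates this system exactly, and the regularized functional equals

$$\frac h2\sum_k\Big(1+\frac{u^k}4\Big)\big(y(t_k)+y(t_{k+1})\big)-\frac{h^2}{12}\int_0^1u\,dt+\frac12\Big(\chi_n-\frac{h^2}{24}\Big)\int_0^1u^2dt .$$

The first sum is nonnegative, and $\int v_n\to0$ for the minimizers, by weak convergence. If $\varlimsup\chi_n/h^2<1/24$, comparison with $y=h^2\mathcal E_2(t/h)$ gives $\int v_n^2\to1$. Below the threshold, therefore, the discrete optimal controls oscillate asymptotically between the bounds $\pm1$, although the optimal control is identically zero.

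CITED LITERATURE

[1] B. M. Budak, E. M. Berkovich, On the approximation of extremal problems, DAN (1970).

[2] A. N. Tikhonov, DAN, **162**, No. 4 (1965).

[3] A. L. Dontchev, W. W. Hager, The Euler approximation in state constrained optimal control, Math. Comp., **70** (2001).

[4] J. F. Bonnans, A. Festa, Error estimates for the Euler discretization of an optimal control problem with first-order state constraints, SIAM J. Numer. Anal., **55** (2017).

[5] W. Alt, R. Baier, M. Gerdts, F. Lempio, Numer. Algebra Control Optim., **2**, No. 3, 547 (2012).

[6] U. Felgenhauer, Discretization of semilinear bang-singular-bang control problems, Comput. Optim. Appl., **64** (2016).

[7] L. Bourdin, E. Trélat, Convergence in nonlinear optimal sampled-data control problems, arXiv:2302.02965 (2023).

[8] J. T. Betts, S. L. Campbell, A. Engelsone, Direct transcription solution of optimal control problems with higher order state constraints: theory vs practice, Optim. Eng., **8** (2007).

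[9] I. J. Schoenberg, *Cardinal Spline Interpolation*, SIAM, 1973.

[10] K. J. Åström, P. Hagander, J. Sternby, Zeros of sampled systems, Automatica, **20** (1984).

[11] S. N. Antontsev, J. I. Díaz, S. Shmarev, *Energy Methods for Free Boundary Problems*, Birkhäuser, 2002.

[12] A. Isidori, *Nonlinear Control Systems*, 3rd ed., Springer, 1995.

[13] S. Janson, Euler–Frobenius numbers and rounding, Online J. Anal. Comb., **8** (2013).

[14] I. Ekeland, On the variational principle, J. Math. Anal. Appl., **47** (1974).

[15] R. T. Rockafellar, R. J.-B. Wets, *Variational Analysis*, Springer, 1998.

[16] E. Hairer, S. P. Nørsett, G. Wanner, *Solving Ordinary Differential Equations I*, 2nd ed., Springer, 1993.
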